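# The Optimal Stability of First-Order Methods on Nonsmooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform stability measures how much the loss of a learned model can change when one training example is replaced. Bassily, Feldman, Guzmán and Talwar (2020) determined the stability of three variants of (stochastic) gradient descent on nonsmooth convex losses. They asked for lower bounds that survive general randomization, and whether a stability or privacy constraint forces quadratic oracle complexity.

We determine, up to constant factors and in polynomially large dimension, the best stability attainable by *any* randomized first-order algorithm. With $n$ examples, $T$ queries and error $\varepsilon\ge 1/n$, it is
$$\frac1{n\varepsilon}+\min\Big\{1,\frac1{n\varepsilon^2}\Big\}\frac1{\varepsilon\sqrt T}.$$
The lower bound holds even when every query returns the subgradients of all $n$ individual losses. The upper bound uses one subgradient per query, and improves polynomially on the guarantee for SGD over a range of parameters. In particular, error and uniform stability $O(1/\sqrt n)$ together require $\Omega(n^2)$ queries. We also show that the nonsmooth instability of gradient descent itself already occurs in dimension two.

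## 1 Introduction

In stochastic convex optimization, a learner receives a sample $S=(z_1,\dots,z_n)$ from an unknown distribution $\mathcal D$. Its goal is to minimize the population risk $F_{\mathcal D}(x)=\mathbb E_{z\sim\mathcal D}f(x,z)$, where the losses $f(\cdot,z)$ are convex and Lipschitz. Uniform convergence fails in high dimension (Shalev-Shwartz et al., 2010; Feldman, 2016), so the main tool for analyzing algorithms that reuse their data is uniform stability (Bousquet and Elisseeff, 2002). The expected excess risk of an algorithm is at most its optimization error plus its uniform stability.

Hardt et al. (2016) proved that $T$ steps of stochastic gradient descent (SGD) with step size $\eta$ have stability $O(\eta T/n)$ on sufficiently smooth losses. Bassily et al. (2020) treated nonsmooth losses. They showed that the worst-case expected distance between the outputs on neighboring datasets is, up to truncation at a constant,
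$$\Theta\big(\theta\,\eta\sqrt T+\eta T/n\big).\tag{1}$$
Here $\theta=1$ for full-batch gradient descent (GD) and $\theta=\min\{1,T/n\}$ for SGD. These methods therefore need about $n^2$ steps to make both error and stability $O(1/\sqrt n)$.

The lower bound in (1) follows one specific trajectory from the origin, and its proof breaks under random initialization. It leaves open the possibility that smoothing, subsampling, variance reduction or some other device gives optimal stability much faster. Bassily et al. closed with two questions along these lines. The first asks for lower bounds that are robust to general randomization. The second asks whether quadratic oracle complexity is necessary under stability or privacy constraints.

### 1.1 Our Results

We replace (1) by a tight bound for the class of all first-order algorithms. Normalize the radius and the Lipschitz constant to one, and define
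$$\Psi(n,T,\varepsilon):=\min\Big\{1,\frac1{n\varepsilon}\Big\}+\min\Big\{1,\frac1{n\varepsilon^2}\Big\}\frac1{\varepsilon\sqrt T}.$$

**Theorem 1.1.** *There is an absolute constant $C$ such that the following holds for all $n\ge1$, $0<\varepsilon\le1/64$, $T\ge74/\varepsilon^2$ and $d\ge CT^6$. Among randomized algorithms on $\mathbb R^d$ that make $T$ first-order queries and have expected optimization error at most $\varepsilon$, the optimal uniform stability is $\Theta(\Psi(n,T,\varepsilon))$. So is the optimal uniform argument stability. If $n\ge74/\varepsilon^2$, both statements also hold with excess population risk in place of optimization error.*

Up to constants, the conditions on $T$ and $n$ are needed for an algorithm with error $\varepsilon$ to exist at all (Nemirovsky and Yudin, 1983; Woodworth and Srebro, 2017). Table 1 compares our bounds with earlier ones.

| Algorithms | Result | Dimension for the lower bound |
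|---|---|---|
| GD and SGD from the origin (Bassily et al., 2020) | $\Theta(\theta\eta\sqrt T+\eta T/n)$ | $\min\{T,\eta^{-2}\}$ |
| Methods that see only the averaged loss (Amir et al., 2021a) | Error and stability $O(\varepsilon)$ need $T=\Omega(\varepsilon^{-4})$ | Exponential in $n$ |
| **All first-order algorithms** (Theorem 1.1) | $\Theta(\Psi(n,T,\varepsilon))$ | $O(T^6)$ |
| **GD and SGD from the origin** (Theorem 4.5) | $\Omega(\theta\min\{1,\eta\sqrt T\})$ | $2$ |

*Table 1: Stability on nonsmooth convex losses.*

Theorem 1.1 has two main consequences.

- **Optimal stability requires quadratic time.** Every algorithm with error and uniform stability $O(1/\sqrt n)$ makes $\Omega(n^2)$ queries, however it is randomized. This gives the robust lower bound sought in the first question, and settles the stability version of the second.

- **SGD does not give the best trade-off.** Suppose $\varepsilon^{-2}\le n\le T$. Tuning the step size and stopping time in (1) gives stability of order $\frac1{n\varepsilon}+\min\{\frac1{n\varepsilon^2},\frac1{\varepsilon\sqrt T}\}$. The optimal rate replaces this minimum by a product. With $n$ queries, the best sum of error and stability is $\Theta(n^{-3/8})$, whereas (1) gives $n^{-1/3}$.

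### 1.2 Overview of Techniques

- **Upper bounds.** We spend most of the queries approaching the regularized minimizer of a subsample of size $O(\varepsilon^{-2})$. The resulting point is close to a good solution, but may itself have large error. One short pass over a second subsample repairs the error while moving the point very little. The ingredients are known: the stability of regularized minimizers (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010), localization (Feldman et al., 2020), and the recurrence behind (1).

- **Lower bounds.** We start from a maximum of affine functions whose gradients consist of a weak common signal plus nearly orthogonal noise, as in Amir et al. (2021a). An algorithm that extracts the signal from $T$ such gradients leaves noise of norm $\Omega(1/(\varepsilon\sqrt T))$ in its output. This alone does not imply instability, because the algorithm may arrange to collect the *same* noise on neighboring datasets. For example, it can work with a single loss, or perturb its queries using shared randomness.

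  Our main contribution is a construction that prevents this. Each affine piece is labeled by a set of examples. Whatever the algorithm does, every piece it discovers has a label that is large and consists only of examples present in the dataset. Removing one type of example therefore makes a constant fraction of the collected noise unreachable.

### 1.3 Other Related Work

The closest lower bound is due to Amir et al. (2021a). They show that any method with access only to the averaged empirical loss needs $\Omega(\varepsilon^{-4})$ queries to reach population risk $\varepsilon$, and they deduce instability from this failure to generalize. Such an argument is unavailable once individual losses can be queried, since one-pass SGD then generalizes with $O(\varepsilon^{-2})$ queries. Ahn et al. (2022) obtain the rate $1/(\varepsilon\sqrt T)$ for the related notion of reproducibility. Their nonsmooth lower bounds concern linear-span methods with inexact gradients or inexact initialization.

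Chen et al. (2018) studied trade-offs between stability and accuracy, and the term $1/(n\varepsilon)$ in $\Psi$ is of this known statistical kind. Attia and Koren (2022) gave nearly optimal stable methods for smooth losses. Generalization lower bounds for nonsmooth GD appear in Amir et al. (2021b), Schliserman et al. (2024), Livni (2024), and Burla and Livni (2026). In particular, Livni obtains the term $\eta\sqrt T$ in dimension $O(n+T^{1/3})$. Shin and Park (2026) study instability caused by rounding the iterates.

Under differential privacy, quadratic time is *not* necessary (Asi et al., 2021; Kulkarni et al., 2021). Menart and Nikolov (2025) prove lower bounds for nonsmooth optimization through private oracles.

Our lower bound borrows three further devices. Hiding an instance in random directions follows Woodworth and Srebro (2017). Exponentially many nearly orthogonal pieces were used by Feldman (2016). Letting an iterate encode the sample, so that the loss can react to it, appears for GD in Schliserman et al. (2024) and Livni (2024).

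## 2 Notation and Preliminaries

Let $\mathcal X$ be the Euclidean unit ball in $\mathbb R^d$, let $\mathsf{Proj}$ be the projection onto it, and write $a_+=\max\{a,0\}$. A *loss* is a function $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ such that each $f(\cdot,z)$ is convex and 1-Lipschitz. It comes with a fixed measurable choice of subgradient $\nabla f(x,z)$. The empirical risk is $F_S(x)=\frac1n\sum_if(x,z_i)$. Other radii and Lipschitz constants follow by rescaling.

**First-order algorithms.** A query is any point $x\in\mathbb R^d$, and its answer is the whole list $(f(x,z_i),\nabla f(x,z_i))_{i\in[n]}$. A $T$-query algorithm $\mathcal A$ makes $T$ queries and returns $\mathcal A(S)\in\mathcal X$. Each query, and the output, is a measurable function of a random seed and the earlier answers. We take these functions to be defined on all answer sequences. The algorithm has no other access to $f$.

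**Accuracy.** We call $\mathcal A$ *empirically $\varepsilon$-accurate* if $\mathbb EF_S(\mathcal A(S))-\min_{\mathcal X}F_S\le\varepsilon$ for all $f$ and $S$. We call it *statistically $\varepsilon$-accurate* if $\mathbb EF_{\mathcal D}(\mathcal A(\mathbf S))-\min_{\mathcal X}F_{\mathcal D}\le\varepsilon$ for all $f$ and $\mathcal D$, where $\mathbf S\sim\mathcal D^n$.

**Stability.** Write $S\simeq S'$ if the two datasets differ in at most one entry. Uniform stability and uniform argument stability (UAS) are, respectively,
$$\gamma(\mathcal A)=\sup_{f,\,S\simeq S',\,z}\mathbb E\big[f(\mathcal A(S),z)-f(\mathcal A(S'),z)\big],\qquad \delta(\mathcal A)=\sup_{f,\,S\simeq S'}\mathbb E\|\mathcal A(S)-\mathcal A(S')\|,$$
where both runs use the same seed. Since $\gamma(\mathcal A)\le\delta(\mathcal A)$, we bound $\delta$ from above and $\gamma$ from below.

**Lemma 2.1.** *If $S$ and $S'$ differ in $H$ entries and $\phi:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz, then $\mathbb E\phi(\mathcal A(S))-\mathbb E\phi(\mathcal A(S'))\le H\gamma(\mathcal A)$.*

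*Proof.* Add a point $z$ to $\mathcal Z$ with $f(\cdot,z)=\phi$. This changes no oracle answer on the original datasets. Now pass from $S$ to $S'$ one entry at a time. ∎

## 3 Upper Bounds on Uniform Argument Stability

The following algorithm reads a single subgradient from each query.

> **Algorithm 1: Two-phase SGD**
>
> **Input:** dataset $S$, accuracy $\varepsilon$, budget $T$. Set $m=\lceil36/\varepsilon^2\rceil$, $\lambda=1/\sqrt m$ and $\eta=1/\sqrt T$.
>
> 1. Draw indices $i_1,\dots,i_{2m}$ uniformly from $[n]$, with or without replacement. Put $\xi_l=z_{i_l}$.
> 2. Set $y^1=0$. For $t=1,\dots,T-m$, draw $l_t\sim\mathrm{Unif}([m])$ and set
> $$y^{t+1}=\mathsf{Proj}\Big(y^t-\tfrac1{\lambda(t+1)}\big(\nabla f(y^t,\xi_{l_t})+\lambda y^t\big)\Big).$$
> 3. Set $x^1=y^{T-m+1}$. For $t=1,\dots,m$, set $x^{t+1}=\mathsf{Proj}\big(x^t-\eta\nabla f(x^t,\xi_{m+t})\big)$.
> 4. Return $\bar x=\frac1m\sum_{t=1}^mx^t$.

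**Theorem 3.1.** *Let $0<\varepsilon\le1$ and $T\ge74/\varepsilon^2$, and let $d$ be arbitrary. With replacement in Step 1, Algorithm 1 is empirically $\varepsilon$-accurate. Without replacement, and for $n\ge74/\varepsilon^2$, it is statistically $\varepsilon$-accurate. In both cases its UAS is at most*
$$\min\Big\{2,\ \frac{4\sqrt m}n+8\min\Big\{1,\frac{2m}n\Big\}\sqrt{\frac mT}\Big\}=O(\Psi(n,T,\varepsilon)).$$

*Proof.* Note that $2m\le74/\varepsilon^2\le T$. Let $y^*$ minimize $G(y)=\frac1m\sum_{l\le m}f(y,\xi_l)+\frac\lambda2\|y\|^2$ over $\mathcal X$. Suppose $\tilde G$ and $\tilde y^*$ arise from changing $H$ of the points $\xi_1,\dots,\xi_m$. Strong convexity gives
$$\lambda\|y^*-\tilde y^*\|^2\le(G-\tilde G)(\tilde y^*)-(G-\tilde G)(y^*)\le\frac{2H}m\|y^*-\tilde y^*\|,$$
and hence
$$\|y^*-\tilde y^*\|\le2H/\sqrt m.\tag{2}$$

*First phase.* We use the standard recurrence for strongly convex SGD (Nemirovski et al., 2009). Condition on $\xi=(\xi_1,\dots,\xi_{2m})$ and let $a_t=\mathbb E\|y^t-y^*\|^2$. The stochastic subgradients have norm at most 2. Also, $\langle g,y-y^*\rangle\ge\lambda\|y-y^*\|^2$ for $y\in\mathcal X$ and $g\in\partial G(y)$. Therefore
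$$a_{t+1}\le\Big(1-\frac2{t+1}\Big)a_t+\frac{4m}{(t+1)^2}.$$
Since $a_1\le1$, induction gives $a_t\le4m/t$. In particular,
$$\mathbb E\big[\|x^1-y^*\|^2\mid\xi\big]\le8m/T.\tag{3}$$

*Accuracy.* In both cases of the theorem, the $\xi_l$ are i.i.d. from a distribution $P$. It is the uniform distribution on $S$ in the first case and $\mathcal D$ in the second. Exchanging each $\xi_l$ with an independent copy and applying (2) yields
$$\mathbb EF_P(y^*)\le\mathbb E\frac1m\sum_{l\le m}f(y^*,\xi_l)+\frac2{\sqrt m}\le\min_{\mathcal X}F_P+\frac\lambda2+\frac2{\sqrt m}.$$
In the second phase,
$$\|x^{t+1}-y^*\|^2\le\|x^t-y^*\|^2-2\eta\big(f(x^t,\xi_{m+t})-f(y^*,\xi_{m+t})\big)+\eta^2,$$
and $\xi_{m+t}$ is independent of $(x^t,y^*)$. Summing over $t$, and using convexity and (3), we get
$$\mathbb E[F_P(\bar x)-F_P(y^*)]\le\frac{8m/T}{2\eta m}+\frac\eta2=\frac9{2\sqrt T}.$$
The total error is at most $\frac5{2\sqrt m}+\frac9{2\sqrt{2m}}\le\frac6{\sqrt m}\le\varepsilon$.

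*Stability.* Let $S\simeq S'$ differ at index $i$, and mark the run on $S'$ with tildes. Let $H_1$ and $H_2$ count the occurrences of $i$ among the first and the last $m$ indices. Both have mean $m/n$. If $H_1+H_2=0$, the two runs coincide. Otherwise, conditionally on the indices, (2) and (3) give
$$\mathbb E\|x^1-\tilde x^1\|\le2H_1/\sqrt m+6\sqrt{m/T}.$$

Put $D_t=\|x^t-\tilde x^t\|$. A step that uses index $i$ has $D_{t+1}\le D_t+2\eta$. Any other step has $D_{t+1}^2\le D_t^2+4\eta^2$ by monotonicity of subgradients, as in Bassily et al. (2020, Lemma 3.1). For $a,b,c\ge0$ we have $\sqrt{(a+b)^2+c^2}\le a+\sqrt{b^2+c^2}$, so induction shows that
$$D_t\le D_1+2\eta\sqrt{t-1}+2\eta\,|\{t'<t:i_{m+t'}=i\}|.$$
Averaging over $t$ and using $\eta\le1/\sqrt m$, we conclude that
$$\mathbb E\|\mathcal A(S)-\mathcal A(S')\|\le\frac{2\,\mathbb E[H_1+H_2]}{\sqrt m}+8\sqrt{\frac mT}\;\mathbb P[H_1+H_2>0].$$
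The probability is at most $\min\{1,2m/n\}$. The bound of 2 is the diameter of $\mathcal X$. ∎

## 4 Lower Bounds on Uniform Stability

Together with Theorem 3.1, the next result proves Theorem 1.1.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds. Let $0<\varepsilon\le1/64$, $T\ge\varepsilon^{-2}$ and $d\ge CT^6$. Every $T$-query algorithm $\mathcal A$ that is empirically or statistically $\varepsilon$-accurate satisfies $\gamma(\mathcal A)\ge c\,\Psi(n,T,\varepsilon)$.*

### 4.1 The Construction

Set
$$\alpha=32\varepsilon,\qquad k=\min\{n,\lfloor\alpha^{-2}\rfloor\},\qquad\mu=\frac1{512\,T},\qquad\tau=\frac\mu{256\,k}.$$
Then $\alpha\le1/2$, $1\le k\le T$, $\alpha\sqrt k\le1$, $\mu\le\alpha/512$, $(k+2)\tau\le\mu$ and $T\tau\le2^{-17}$.

A *label* is a pair $s=(\sigma,i)$ with $\sigma\subseteq[k]$ and $i\in[T+1]$. We write $\sigma(s)$ for its first component and $\mathcal L$ for the set of all labels. The second component ensures that, for any set $K$ of at most $T$ labels, every $\sigma\subseteq[k]$ has a label outside $K$.

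Draw $M=1+k+|\mathcal L|$ independent vectors
$$u,\qquad w_1,\dots,w_k,\qquad(e_s)_{s\in\mathcal L}$$
from $\mathcal N(0,I_d/d)$, and let $\bar w=k^{-1/2}\sum_jw_j$. Define
$$p_\sigma(x)=\frac1k\sum_{j\in\sigma}\Big(\sqrt k\,\langle w_j,x\rangle-\frac1{16}\Big),$$
$$\ell_s(x)=\alpha\Big(\langle\bar w+u,x\rangle-\frac14\Big)+\langle e_s,x\rangle+\mu\,p_{\sigma(s)}(x),$$
$$h(x)=\max\Big\{\rho(x),\ \max_{s\in\mathcal L}\ell_s(x)\Big\},\qquad\text{where }\rho(x)=4(\|x\|-1)_+.$$
The affine function $\ell_s$ has a deterministic negative value at the origin. Its gradient is
$$g_s=\alpha(\bar w+u)+e_s+\frac\mu{\sqrt k}\sum_{j\in\sigma(s)}w_j.$$

Fix an order on $\mathcal L$. We say that $x$ *reveals* $s$ if $s$ is the first label with $\ell_s(x)=h(x)>\rho(x)$. In that case we choose $\nabla h(x)=g_s$. If $h(x)=\rho(x)$, we use a fixed deterministic subgradient of $\rho$.

Let $q=\lfloor n/k\rfloor$ and $\beta=\alpha n/(q\sqrt k)$. Since $n\le2qk$, we have $\beta\le2$. On $\mathcal Z=\{0,1,\dots,k\}$ define
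$$f(x,0)=\tfrac18h(x),\qquad f(x,j)=\tfrac18\big(h(x)-\beta\langle w_j,x\rangle\big)\quad(j\in[k]),$$
with the subgradients induced by $\nabla h$. Let $S^\circ$ contain $q$ copies of each $j\in[k]$, with its remaining entries equal to 0. Its empirical risk is
$$F(x)=\tfrac18\big(h(x)-\alpha\langle\bar w,x\rangle\big).$$
Thus the data reward movement along $\bar w$, and $h$ cancels most of the reward unless $x$ also moves along $-u$.

Let $\mathcal E$ be the event that every entry of the Gram matrix of the $M$ vectors is within $\tau$ of the corresponding entry of the identity. On $\mathcal E$, the Gram matrix of any $N$ of them is within $N\tau$ of the identity in operator norm. For the family $(u,w_1,\dots,w_k,e_s)$, this distance is at most $\mu$. We record two consequences that hold on $\mathcal E$.

First, $\|g_s\|\le\sqrt{1+\mu}\,(\sqrt{1+2\alpha^2}+\mu)\le2$ and $\|w_j\|\le2$. Hence $h$ is 4-Lipschitz and $f$ is a valid loss. Moreover, $\ell_s(x)<2\|x\|\le\rho(x)$ when $\|x\|\ge2$, so only points of norm less than 2 can reveal a label.

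Second, if $\|x\|\le2$ then $\sum_j\langle w_j,x\rangle^2\le4(1+\mu)\le5$. By Cauchy–Schwarz,
$$p_\sigma(x)\le\sqrt{5|\sigma|/k}\qquad\text{and}\qquad|p_\sigma(x)|\le3.\tag{4}$$

### 4.2 The Basic Lemma

Let $J\subseteq[k]$ and $K\subseteq\mathcal L$. Think of $J$ as the examples present in the dataset, and of $K$ as the labels revealed so far. Call a point $x$ *$(J,K)$-typical* if

- (a) $|\langle e_s,x\rangle|\le\tau$ for all $s\in\mathcal L\setminus K$;
- (b) $|\langle u-\alpha\sum_{s\in K}e_s,\,x\rangle|\le1/64$;
- (c) $|\langle\sqrt k\,w_j-u,\,x\rangle|\le1/64$ for all $j\in[k]\setminus J$.

Section 4.3 shows that the bounded points produced by any algorithm are typical with high probability. The key fact is that typical points can reveal only special labels.

**Lemma 4.2.** *Assume $\mathcal E$ holds and $|K|\le T$. If a $(J,K)$-typical point $x$ reveals a label $s\notin K$, then*
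$$\sigma(s)\subseteq J\qquad\text{and}\qquad|\sigma(s)|\ge k/405.\tag{5}$$

*Proof.* Write $\sigma=\sigma(s)$. Since $x$ reveals a label, $\|x\|<2$ and (4) applies.

For $s'\in K$, the inequality $\ell_{s'}(x)\le\ell_s(x)$, together with (a) and (4), gives $\langle e_{s'},x\rangle\le\tau+6\mu\le7\mu$. By (b),
$$\langle u,x\rangle\le7\alpha T\mu+\frac1{64}\le\frac1{32}.\tag{6}$$

Next, every $\sigma'\subseteq[k]$ has a label outside $K$. Comparing $s$ with that label and using (a) twice, we get
$$p_\sigma(x)\ge p_{\sigma'}(x)-\frac{2\tau}\mu=p_{\sigma'}(x)-\frac1{128k}\qquad\text{for all }\sigma'\subseteq[k].\tag{7}$$

Suppose that $j\in\sigma\setminus J$. By (c) and (6), $\sqrt k\langle w_j,x\rangle\le3/64$. Then $p_\sigma(x)\le p_{\sigma\setminus\{j\}}(x)-\frac1{64k}$, which contradicts (7). Hence $\sigma\subseteq J$.

Finally, $\ell_s(x)>0$. By (a), (4) and (6),
$$\langle\bar w,x\rangle\ge\frac14-\frac1{32}-\frac{4\mu}\alpha\ge\frac3{16}.$$
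So $p_{[k]}(x)=\langle\bar w,x\rangle-\frac1{16}\ge\frac18$, and (7) gives $p_\sigma(x)\ge\frac{15}{128}\ge\frac19$. By (4), $5|\sigma|/k\ge1/81$. ∎

The second lemma shows that an accurate typical point is correlated with the vectors $e_s$ of the revealed labels. Let $\Delta(x)=F(x)-\min_{\mathcal X}F$.

**Lemma 4.3.** *Assume $\mathcal E$ holds and $|K|\le T$. Every $(J,K)$-typical point $x\in\mathcal X$ satisfies*
$$-\alpha\sum_{s\in K}\langle e_s,x\rangle\ge\frac{15}{32}-\frac{8\Delta(x)}\alpha.$$

*Proof.* Let $x^\circ=\frac34\bar w-\frac12u$. The Gram matrix bound gives $\|x^\circ\|^2\le\frac{13}{16}(1+\mu)\le1$. It also gives, for every $s$,
$$\langle\bar w,x^\circ\rangle\ge\tfrac34-\mu,\qquad\langle\bar w+u,x^\circ\rangle\le\tfrac14+2\mu,\qquad\langle e_s,x^\circ\rangle\le\mu.$$
With (4), these imply $h(x^\circ)\le5\mu$ and $8F(x^\circ)\le6\mu-\frac34\alpha$.

Now choose $s\notin K$ with $\sigma(s)=\emptyset$. By (a),
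$$8F(x)\ge\ell_s(x)-\alpha\langle\bar w,x\rangle\ge\alpha\langle u,x\rangle-\frac\alpha4-\tau.$$
Subtracting the two bounds,
$$\frac{8\Delta(x)}\alpha\ge\langle u,x\rangle+\frac12-\frac{7\mu}\alpha\ge\langle u,x\rangle+\frac{31}{64}.$$
The claim follows from (b). ∎

### 4.3 Arbitrary Randomized Algorithms

The identity of a revealed label can carry information about all the hidden vectors. To avoid conditioning on it, we take a union bound over every sequence of labels that the algorithm could see.

**Lemma 4.4.** *Let $d\ge CT^6$ for a sufficiently large absolute constant $C$. Fix a $T$-query algorithm, its seed, and a dataset $S\in\{0,\dots,k\}^n$. Let $J$ be the set of nonzero values in $S$, and let $K$ be the set of labels revealed by the queries. With probability at least $1-\tau$ over the Gaussian vectors, $\mathcal E$ holds, every $s\in K$ satisfies (5), and the output is $(J,K)$-typical.*

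*Proof.* A *script* is a sequence $\pi=(\pi_1,\dots,\pi_t)$ with $0\le t\le T$, in which each entry is either the symbol $\bot$ or a label $s$ with $\sigma(s)\subseteq J$. There are at most $M^{T+1}$ scripts. Let $K_\pi$ be the set of labels in $\pi$.

Fix a script $\pi$. Run the algorithm, answering its $r$-th query for $r\le t$ as though $h$ were $\ell_{\pi_r}$, where $\ell_\bot:=\rho$. Let $x^\pi$ be the next point it produces. This is a query if $t<T$ and the output if $t=T$. Because each $\ell_s(0)$ is deterministic, $x^\pi$ is a function of the vectors
$$(w_j)_{j\in J}\quad\text{and}\quad(g_s)_{s\in K_\pi}.\tag{8}$$
The definition of $(J,K_\pi)$-typicality involves at most $M$ vectors:
$$e_s\ \ (s\notin K_\pi),\qquad u-\alpha\sum_{s\in K_\pi}e_s,\qquad\sqrt k\,w_j-u\ \ (j\notin J).\tag{9}$$

View (8) and (9) as linear combinations of the $M$ independent Gaussian vectors. We claim that each coefficient vector in (9) is orthogonal to each one in (8). For $w_j$ with $j\in J$, the supports are disjoint. For $s\in K_\pi$, the vector $g_s$ has coefficient $\alpha$ on $u$, coefficient 1 on $e_s$, and coefficient 0 on every other $e_{s'}$. Since $\sigma(s)\subseteq J$, it has coefficient $\alpha/\sqrt k$ on each $w_j$ with $j\notin J$. Its inner products with the three types of vector in (9) are therefore $0$, $\alpha-\alpha$ and $\alpha-\alpha$, which proves the claim.

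It follows that each vector $v$ in (9) is independent of $x^\pi$. It has law $\mathcal N(0,\kappa I_d/d)$, where $\kappa=1$ for the first type and $\kappa\le2T$ for the other two. The Gaussian tail bound gives
$$\mathbb P\big[\|x^\pi\|\le2\ \text{ and }\ |\langle v,x^\pi\rangle|>\tau\sqrt\kappa\,\big]\le2e^{-d\tau^2/8}.$$
Note that $\tau\sqrt{2T}\le1/64$.

To control $\mathcal E$, we use the standard bound $\mathbb P[\,|\|v\|^2-1|>\tau\,]\le2e^{-d\tau^2/8}$ for $v\sim\mathcal N(0,I_d/d)$. Apply it to the $M$ vectors and to $(v\pm v')/\sqrt2$ for each pair of them. By polarization, $\mathbb P[\mathcal E^c]\le2M^2e^{-d\tau^2/8}$.

Thus, except with probability $4M^{T+2}e^{-d\tau^2/8}$, the event $\mathcal E$ holds and every $x^\pi$ of norm at most 2 is $(J,K_\pi)$-typical. Since $\log M=O(T)$ and $1/\tau\le2^{17}T^2$, the failure probability is at most $\tau$ when $d\ge CT^6$.

On this event, we follow the true run by induction. Record for each query the label it reveals, or $\bot$ if it reveals none. Suppose that all labels in the record $\pi$ of the first $t<T$ queries satisfy (5). Then $\pi$ is a script, and the next query is $x^\pi$. If this query reveals a new label, it has norm less than 2 and is therefore typical. By Lemma 4.2, the new label satisfies (5).

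The complete record $\pi$ is thus a script whose labels all satisfy (5). The output $x^\pi$ lies in $\mathcal X$, so it is $(J,K)$-typical. ∎

### 4.4 Proof of Theorem 4.1

We bound $\gamma=\gamma(\mathcal A)$ from below by a constant multiple of each term of $\Psi$.

*First term.* This part is standard. Take $f(x,z)=-zx_1$ for $z\in\{-1,0,1\}$, and let $H=\lceil2\varepsilon n\rceil\le n$. Let $S^\pm$ have its first $H$ entries equal to $\pm1$ and the rest equal to 0. In the empirical case, run $\mathcal A$ on $S^+$ and $S^-$. In the statistical case, run it on $n$ i.i.d. draws from each, using the same indices for both. Either way, the two inputs differ in $H$ entries in expectation.

The excess risks of a point $x$ are $\frac Hn(1\mp x_1)$. So accuracy forces $\mathbb Ex_1\ge1/2$ for the first output and $\mathbb Ex_1\le-1/2$ for the second. Lemma 2.1 with $\phi(x)=x_1$ gives $\gamma\ge1/H\ge\frac13\min\{1,\frac1{n\varepsilon}\}$.

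*Second term.* We use the construction of Section 4.1. Let $\mathbf S=S^\circ$ in the empirical case. In the statistical case, let $\mathbf S$ consist of $n$ i.i.d. draws from the entries of $S^\circ$. Let $\mathbf S^{(j)}$ be obtained from $\mathbf S$ by replacing every occurrence of $j$ with 0. These datasets are independent of the Gaussian vectors, and $\mathbf S^{(j)}$ differs from $\mathbf S$ in $q$ entries in expectation.

All expectations below are over the datasets, the seed and the Gaussian vectors, conditioned on $\mathcal E$. Since $f$ is a valid loss on $\mathcal E$, accuracy gives
$$\mathbb E\,\Delta(\mathcal A(\mathbf S))\le\varepsilon=\alpha/32.\tag{10}$$
The event in Lemma 4.4 is contained in $\mathcal E$, so its conditional probability is also at least $1-\tau$.

For $j\in[k]$, let $\mathcal L_j=\{s\in\mathcal L:j\in\sigma(s)\}$ and define
$$\phi_j(x)=\frac1{2\sqrt T}\ \max_{Q\subseteq\mathcal L_j,\ |Q|\le T}\ \sum_{s\in Q}\langle-e_s,x\rangle.$$
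On $\mathcal E$ we have $\|\sum_{s\in Q}e_s\|^2\le T(1+T\tau)\le4T$. Hence $\phi_j$ is convex and 1-Lipschitz, and $0\le\phi_j\le1$ on $\mathcal X$. Applying Lemma 2.1 to each realization of the vectors and the datasets gives
$$\mathbb E\phi_j(\mathcal A(\mathbf S))-\mathbb E\phi_j(\mathcal A(\mathbf S^{(j)}))\le q\gamma\le\frac nk\gamma.\tag{11}$$

Consider first the run on $\mathbf S^{(j)}$. On the event of Lemma 4.4, no label in $\mathcal L_j$ is revealed. By (a), the output then has $\phi_j\le\tau\sqrt T/2$. Therefore
$$\mathbb E\phi_j(\mathcal A(\mathbf S^{(j)}))\le\frac{\tau\sqrt T}2+\tau\le\frac{2^{-16}}{\sqrt T}.\tag{12}$$

Now consider the run on $\mathbf S$, with output $x$ and revealed labels $K$. In the definition of $\phi_j(x)$, take $Q=\{s\in K\cap\mathcal L_j:\langle e_s,x\rangle<0\}$. On the event of Lemma 4.4, property (5) and Lemma 4.3 give
$$\frac1k\sum_{j=1}^k\phi_j(x)\ \ge\ \frac1{2\sqrt T}\sum_{s\in K}\frac{|\sigma(s)|}k\big(-\langle e_s,x\rangle\big)_+\ \ge\ \frac1{810\,\alpha\sqrt T}\Big(\frac{15}{32}-\frac{8\Delta(x)}\alpha\Big).$$
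Since $\phi_j$ and $\Delta$ are nonnegative on $\mathcal X$, (10) yields
$$\frac1k\sum_{j=1}^k\mathbb E\phi_j(\mathcal A(\mathbf S))\ge\frac1{810\,\alpha\sqrt T}\Big(\frac{15}{32}(1-\tau)-\frac14\Big)\ge\frac{2^{-12}}{\alpha\sqrt T}.\tag{13}$$

Average (11) over $j$, and insert (12) and (13). Using $\alpha=32\varepsilon$ and $k\ge2^{-11}\min\{n,\varepsilon^{-2}\}$, we obtain
$$\gamma\ \ge\ \frac kn\cdot\frac{2^{-13}}{\alpha\sqrt T}\ \ge\ 2^{-29}\min\Big\{1,\frac1{n\varepsilon^2}\Big\}\frac1{\varepsilon\sqrt T}.\qquad∎$$

### 4.5 Lower Bounds for GD and SGD in the Plane

Theorem 4.1 uses high dimension to hide information from an arbitrary algorithm. For gradient descent itself, two dimensions suffice. Consider the iteration
$$x^1=0,\qquad x^{t+1}=\mathsf{Proj}\Big(x^t-\frac\eta{|B_t|}\sum_{i\in B_t}\nabla f(x^t,z_i)\Big),$$
where the nonempty batches $B_t\subseteq[n]$ are chosen independently of the data. The output is either $x^T$ or $\frac1T\sum_{t\le T}x^t$.

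Let $T\ge4$ and define $\theta_0=\max_i\mathbb P[\,i\in B_t\text{ for some }t\le T/4\,]$. For GD, $\theta_0=1$. For SGD that samples with replacement or cycles through a uniformly random permutation, $\theta_0=\Theta(\min\{1,T/n\})$.

**Theorem 4.5.** *For all $d\ge2$, $T\ge4$ and $\eta>0$, this method has uniform stability at least $\frac{\theta_0}{64}\min\{1,\eta\sqrt T\}$.*

As in Bassily et al. (2020), one example gives the iterate a small push out of a flat region. Here the push starts a lasting oscillation in one coordinate, which drives a slow drift in the other. The motion resembles that of the perceptron on data with a small margin.

*Proof.* We use two coordinates $x=(a,b)$. Put $r=\frac12\min\{\eta,T^{-1/2}\}$ and $\psi(b)=\max\{|b|,-\frac32b-\frac38r\}$. The slope of $\psi$ is $-\frac32$ on $(-\infty,-\frac34r)$, it is $-1$ on $(-\frac34r,0)$, and it is $1$ on $(0,\infty)$. For $z\in\{0,1\}$ let
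$$f(x,z)=\frac r\eta\Big[\Big(\psi(b)-\frac a{2\sqrt T}-\frac r{16nT}\Big)_+-\frac{zb}{8T}\Big].$$
The function in square brackets is convex and 2-Lipschitz, so $f$ is a valid loss.

Let $i$ attain $\theta_0$. Let $S'$ be the all-zero dataset, and let $S$ have a single 1, in position $i$. On $S'$ the iterates stay at the origin. On $S$ they stay there through the first time $t_0$ with $i\in B_{t_0}$. For $t_0<t\le T$, set
$$\omega_t=\frac r{8T}\sum_{t'<t}\frac{\mathbf 1\{i\in B_{t'}\}}{|B_{t'}|}\in\Big[\frac r{8nT},\frac r8\Big].$$
We claim that, for $t=t_0+1+l\le T$ with $l\ge0$,
$$x^t=\Big(\frac{rl}{2\sqrt T},\ rc_l+\omega_t\Big),\qquad(c_0,c_1,c_2,\dots)=\big(0,-1,\tfrac12,-\tfrac12,\tfrac12,-\tfrac12,\dots\big).$$

The claim holds for $l=0$. At each of the claimed points, the argument of $(\cdot)_+$ is positive. For $l=0$, this is because $b\ge\frac r{8nT}$. For $l\ge1$, it is because $\psi(b)\ge\frac38r$, while the subtracted terms total at most $\frac14r+\frac1{16}r$.

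So the next step adds $\frac r{2\sqrt T}$ to $a$, and adds $-r\psi'(b)+\omega_{t+1}-\omega_t$ to $b$. For $c_l=0,-1,\frac12,-\frac12$, the slope $\psi'(b)$ equals $1,-\frac32,1,-1$, respectively. In each case $c_l-\psi'(b)=c_{l+1}$. All these points have $|a|\le\frac14$ and $|b|\le\frac12$, so the projection has no effect. This proves the claim.

The coordinate $a$ is always nonnegative. If $t_0\le T/4$, then every $t\ge3T/4$ has $l\ge T/4$, and so $a\ge r\sqrt T/8$. Either output then has $a\ge r\sqrt T/32=\frac1{64}\min\{1,\eta\sqrt T\}$. Apply Lemma 2.1 with $\phi(x)=a$. ∎

Dimension two is the smallest possible. On the line, subgradients are nondecreasing, so a step on a common loss turns a distance $D$ into at most $\max\{D,2\eta\}$. The distance between the two runs is therefore at most $2\eta+2\eta\sum_t\mathbf 1\{i\in B_t\}/|B_t|$. For GD and SGD, this has mean $O(\eta+\eta T/n)$.

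## 5 Implications of the Stability Bounds

### 5.1 The Oracle Complexity of Optimal Stability

**Corollary 5.1.** *Fix $a\ge1$, let $n$ be sufficiently large in terms of $a$, and let $d\ge Cn^{12}$. Suppose a $T$-query algorithm is empirically or statistically $(a/\sqrt n)$-accurate and has uniform stability at most $a/\sqrt n$. Then $T=\Omega(n^2/a^8)$.*

*Proof.* We may assume $T\le n^2$. Add dummy queries to reach $T'=\max\{T,n\}$. Theorem 4.1 with $\varepsilon=a/\sqrt n$ gives $a/\sqrt n\ge ca^{-3}\sqrt{n/T'}$, that is, $T'\ge c^2n^2/a^8$. For large $n$ this exceeds $n$, so $T=T'$. ∎

The $n^2$-step SGD of Bassily et al. (2020) therefore has optimal oracle complexity among all algorithms with its guarantees.

Theorem 4.1 also extends the lower bound in (1) to random initialization. Run GD or with-replacement SGD, with averaging and step size $\eta\le T^{-1/2}$, from any data-independent random point of $\mathcal X$. The standard analysis gives optimization error at most $\frac2{\eta T}+\frac\eta2\le\frac3{\eta T}$. Suppose that $\eta T\ge\max\{192,\sqrt n\}$, which is the regime where this guarantee is $O(1/\sqrt n)$. For $d\ge CT^6$, Theorem 4.1 with $\varepsilon=3/(\eta T)$ then gives uniform stability $\Omega(\eta\sqrt T+\min\{1,\eta T/n\})$.

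### 5.2 The Best Risk Bound Obtainable from Uniform Stability

Let $\varepsilon_{\rm opt}(\mathcal A)$ be the worst-case expected optimization error of $\mathcal A$. The stability argument bounds its expected excess population risk by $\varepsilon_{\rm opt}(\mathcal A)+\gamma(\mathcal A)$.

**Corollary 5.2.** *For sufficiently large $n$, all $T\ge n$ and all $d\ge CT^6$, the infimum of $\varepsilon_{\rm opt}(\mathcal A)+\gamma(\mathcal A)$ over $T$-query algorithms is*
$$\Theta\big(n^{-1/4}T^{-1/8}+n^{-1/2}\big).$$

*Proof.* Let $\varepsilon_0=\max\{n^{-1/4}T^{-1/8},n^{-1/2}\}$. Then $\varepsilon_0^{-2}\le n\le T$, and $\varepsilon_0\le1/64$ for large $n$. We have
$$\Psi(n,T,\varepsilon_0)=\frac1{n\varepsilon_0}+\frac1{n\varepsilon_0^3\sqrt T}.$$
Both terms are at most $\varepsilon_0$, and one of them equals $\varepsilon_0$. By Theorem 4.1, every algorithm has $\varepsilon_{\rm opt}>\varepsilon_0$ or $\gamma\ge c\varepsilon_0$. Conversely, Theorem 3.1 with $\varepsilon=9\varepsilon_0$ makes both quantities $O(\varepsilon_0)$. ∎

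## 6 Discussion and Open Problems

Theorem 1.1 separates two goals in nonsmooth stochastic convex optimization. Optimal population risk takes $\Theta(n)$ queries, while optimal risk together with optimal uniform stability takes $\Theta(n^2)$.

The condition $d\ge CT^6$ is unlikely to be sharp. Some growth of the dimension is necessary, because in fixed dimension cutting-plane methods quickly approximate the stable regularized minimizer. The optimal stability as a joint function of $n$, $T$, $\varepsilon$ and $d$ remains open.

For randomly initialized SGD with $\eta T\ll\sqrt n$, our general lower bound can be smaller than (1). By Theorem 3.1, closing that gap requires an argument that uses more than accuracy and query count.

Finally, our bounds do not settle the oracle complexity of differentially private optimization. With constant privacy parameters, that problem is nontrivial only for $d=O(n^2)$, which is below the dimension our construction needs at accuracy $1/\sqrt n$.
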